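# Robust Distillation Amplifies the Teacher's Class Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust distillation trains a student to minimize its worst per-class loss, with the classes defined by a teacher's soft labels. We ask what this procedure does to a teacher that is already optimally robust, and what happens when it is repeated. It can do severe damage even with unlimited data and exact optimization. With two classes, once the procedure changes the Bayes predictor, every further generation is strictly worse than the last. With $m\ge13$ equally likely classes, the optimal robust teacher can be almost perfect while its optimal robust student has accuracy below $2/m$. Changing the loss does not restore stability: among smooth proper losses, only the exponential loss is stable for two classes, and none is stable for three or more. We also find the asymptotic limiting error for two Gaussians, and show that three classes suffice for chaos.

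## 1 Introduction

Knowledge distillation transfers a teacher's predictions to a student, and the student often becomes the next teacher [1, 2]. Because this transfer can hurt individual classes [3], Wang et al. [4] proposed using a worst-class objective for the teacher, the student, or both. Their robust student needs no true labels, since even its validation set can be labeled by the teacher.

One combination in their experiments stands out. On CIFAR-10, CIFAR-100 and TinyImageNet, their robust teachers have worst-class accuracies of 90.1%, 43.4% and 16.3%. Robust students of the same architecture, validated on teacher labels, reach only 85.1%, 27.6% and 6.0% [4, Table 1]. A second application of the same objective has undone the first.

We ask whether this is inherent in the objective. *Does robust distillation correct a teacher's class bias or amplify it, and where does repeating it lead?* We work at the population level, so that sampling, capacity and optimization play no role. Our contributions are as follows.

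(i) We show that with two classes the robust student of a robust teacher over-corrects, except in the trivial case where no correction was needed (Theorem 2). With many classes, one such step can take a nearly perfect teacher to within a factor of two of chance (Theorem 3).

(ii) We show that repetition turns any nonzero bias into a large error for two well-separated Gaussians, and we compute that error asymptotically (Theorem 4). With three classes, the dynamics can approximate any continuous map of an interval (Theorem 6).

(iii) We determine exactly which smooth proper losses avoid instability: one for two classes, and none for more. Every such loss admits an amplification factor above $m/(2\pi)$ per generation (Theorem 5).

**Related Work.** *Robust distillation:* The algorithm we study is that of Wang et al. [4], which builds on Narasimhan and Menon [5]. They bound the student's excess risk by a calibration error of the teacher. The conference version of [4] also observes that a robust teacher need not give a more robust student. An upper bound cannot show that harm must occur, and we know of no earlier lower bounds or analysis of the iteration. Lee and Chung [6] study the failure of *adversarially* robust teachers, which they trace to features the student cannot represent. Our student can copy its teacher exactly.

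*Feedback loops:* Mobahi et al. [2] show that repeated self-distillation amplifies regularization, and Taori and Hashimoto [7] relate bias amplification to calibration. In the user-retention model of Hashimoto et al. [8], average-loss minimization amplifies disparity and robust optimization is the remedy. Here the roles are reversed: standard distillation copies the teacher, and the robust objective causes the amplification.

*Tools:* We use standard facts about proper losses [9] and matrix scaling [10]. That the exponential loss equalizes the weighted losses of two classes at its optimum is known from boosting [11]. The new part of Theorem 5 is that every other loss fails.

## 2 Problem Setup

Let $D$ be a distribution over $\mathcal X\times[m]$, with $\eta_y(x)=\mathbb P(Y=y\mid X=x)$ and priors $\pi_y=\mathbb E[\eta_y]$. We call $D$ *regular* if $\eta(X)$ has a positive density on the simplex $\Delta_m$. A predictor is a map $q:\mathcal X\to\Delta_m$, and it classifies by its largest coordinate. We write $e_y$ for the vertices of $\Delta_m$, $\sigma(s)=1/(1+e^{-s})$, and $\Phi$ for the standard normal distribution function.

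**Losses.** We consider the 0-1 loss and *smooth proper losses*. The latter are maps $\ell:[m]\times\Delta_m\to[0,\infty]$ with three properties:

- $\ell$ is invariant under relabeling the classes, and $\ell(y,e_y)=0$.
- For each $p$, the sum $\sum_yp_y\ell(y,q)$ is uniquely minimized at $q=p$, with the convention $0\cdot\infty=0$.
- The function $\psi(s)=\ell(1,\sigma(s)e_1+\sigma(-s)e_2)$ is $C^1$, with $\psi'<0$ and $\psi(\infty)=0$.

Examples are the cross-entropy and Brier losses. For $m=2$, another is the *exponential loss* $\psi(s)=\psi(0)e^{-s/2}$.

**Learning objectives.** For a teacher $p$ and a student $q$, define
$$
\phi_y(p,q)=\frac{\mathbb E[p_y(X)\,\ell(y,q(X))]}{\mathbb E[p_y(X)]}.
$$
The true robust objective is $L^{\rm rob}(q)=\max_y\phi_y(\eta,q)$. The distilled objective of [4] is $L^{\text{rob-d}}(q)=\max_y\phi_y(p,q)$. For the 0-1 loss, we call $1-\phi_y$ the *distilled accuracy* of class $y$.

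For $\theta\in\mathbb R^m$, taken modulo constant vectors, the *tilted* predictor is
$$
p^\theta_y(x)=\frac{e^{\theta_y}\eta_y(x)}{Z_\theta(x)},\qquad Z_\theta(x)=\sum_je^{\theta_j}\eta_j(x).
$$
We call $\theta$ its *class bias* and abbreviate $\phi_y(\theta,\theta')=\phi_y(p^\theta,p^{\theta'})$. When $m=2$ we identify $\theta$ with $\theta_1-\theta_2$.

**Lemma 1 (Optimal students).** *Suppose $\phi_1(\theta,\theta')=\dots=\phi_m(\theta,\theta')<\infty$. For the 0-1 loss, suppose also that ties in $p^{\theta'}$ have probability zero. Then $p^{\theta'}$ minimizes $L^{\text{rob-d}}$ over all predictors for the teacher $p^\theta$. The minimizer (for the 0-1 loss, its classifier) is almost surely unique.*

*If $D$ is regular, and either $\ell$ is the 0-1 loss or $m=2$, then exactly one such $\theta'$ exists for each $\theta$.*

Proofs are in Appendix A.

## 3 Repeated Robust Distillation

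We write $T(\theta)=\theta'$ for the equalizing bias in Lemma 1. This is the population rest point of Algorithm 1 of [4]. That algorithm returns a class-wise rescaling of the teacher, and its positive multipliers stop moving exactly when the per-class losses agree. The analysis in [4] measures these losses by cross-entropy, and the experiments use the 0-1 loss.

Starting from $\theta^{(0)}=0$, define the *generations*
$$
\theta^{(k+1)}=T(\theta^{(k)}),\qquad p^{(k)}=p^{\theta^{(k)}}.
$$
Thus $p^{(0)}=\eta$ is the optimal standard teacher. Its robust student $p^{(1)}$ minimizes $L^{\rm rob}$, so $p^{(1)}$ is also the optimal robust teacher. The next generation $p^{(2)}$ is the robust student of the robust teacher.

One might expect division by the teacher's marginal to cancel its bias. In fact,
$$
\frac{p_y^\theta(x)}{\mathbb E[p^\theta_y]}=\frac{\eta_y(x)/Z_\theta(x)}{\mathbb E[\eta_y/Z_\theta]}. \tag{1}
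$$
The student therefore sees each true class reweighted by $1/Z_\theta$. This weight is largest where the disfavored classes dominate, which is where a favored class makes its errors. So a class that the teacher already favors appears to need more help.

## 4 Theoretical Analysis

**Does the student over-correct?** With two classes, it does so on every regular distribution where the first correction is nonzero.

**Theorem 2.** *Let $m=2$, let $D$ be regular, and let $\ell$ be the 0-1 loss or a smooth proper loss. Then $T$ is continuous and strictly increasing. Unless $p^{(1)}=\eta$, the biases $\theta^{(k)}$ move strictly away from zero in one direction, and*
$$
L^{\rm rob}(p^{(1)})<L^{\rm rob}(p^{(2)})<L^{\rm rob}(p^{(3)})<\cdots .
$$

**How much can one generation lose?** With more classes it can lose almost everything, even without class imbalance.

**Theorem 3.** *Let $\ell$ be the 0-1 loss. For every $m\ge13$ and $\varepsilon>0$, there is a regular $D$ with uniform priors such that:*

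*(i) the robust teacher $p^{(1)}$ has accuracy at least $1-\varepsilon$ on every class;*

*(ii) its robust student $p^{(2)}$ has accuracy at most $\varepsilon$ on $m-3$ classes, and overall accuracy below $2/m$.*

*Conversely, for every regular $D$ with uniform priors, (i) implies that $p^{(2)}$ has overall accuracy at least $(1-\varepsilon)/m$.*

Both models are exactly optimal for their objectives. On the same distribution, making either one of them standard would give an optimally robust student. The theorem also rules out any guarantee for this combination that tends to zero with the optimal worst-class error.

**Does this need a contrived distribution?** Over many generations, two Gaussians suffice. Let the classes be equally likely, with $X\mid Y=1\sim N(d/2,1)$ and $X\mid Y=2\sim N(-d/2,1)$. The unbiased teacher is a fixed point of $T$, and its worst-class error is $\Phi(-d/2)\le e^{-d^2/8}$.

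**Theorem 4.** *Let $\ell$ be the 0-1 loss. For all large $d$ and every initial bias $\theta\ne0$, the iterates $T^k(\theta)$ converge. As $d\to\infty$, uniformly in $\theta\neq0$, the limiting worst-class error is*
$$
(1+o(1))\,\frac{\pi^2}{12\ln2}\cdot\frac{\sqrt{2\ln d}}{d}.
$$

An arbitrarily small bias thus turns an exponentially small error into one of order roughly $1/d$.

**Would a different loss help?** A minimal requirement is that small biases should not grow when the classes are completely symmetric. Call $D$ *cyclic* if the law of $\eta(X)$ is invariant under cyclic shifts of the labels. Such a distribution has uniform priors, and $\theta=0$ is a fixed point. The *amplification factor* of $D$ is the spectral radius of the Jacobian of $T$ at $0$. A factor above one makes the fixed point unstable.

**Theorem 5.** *Let $\ell$ be a smooth proper loss.*

*(i) If $m\ge3$, there are cyclic distributions with arbitrarily small Bayes error whose amplification factor exceeds $\max\{1,m/(2\pi)\}$.*

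*(ii) If $m=2$ and $\ell$ is not the exponential loss, there are such distributions with amplification factor above $1$.*

*(iii) If $m=2$ and $\ell$ is the exponential loss, then $T^k(\theta)\to0$ for every $\theta$ and every $D$ with uniform priors and $\mathbb E[\eta_1\eta_2]>0$.*

In the exceptional case (iii), the robust student coincides with the *balanced* student, which divides the teacher by its class marginals. So the only stable smooth proper loss is one for which the worst-class objective adds nothing to the balanced one.

**Do the generations at least settle down?** By Theorem 2, they cannot oscillate with two classes. A third class removes this restriction.

**Theorem 6.** *Let $\ell$ be the 0-1 loss and $I=[-1/10,1/10]$. Fix a continuous $F:I\to I$, a number $v\in(1/2,1)$, and $\delta>0$. There is a regular three-class distribution, with optimal worst-class accuracy within $\delta$ of $v$, for which*
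$$
T(\theta e_3)=t(\theta)e_3,\qquad t\text{ is continuous},\qquad \sup_{\theta\in I}|t(\theta)-F(\theta)|\le\delta .
$$

For example, let $F$ map each of two disjoint closed intervals $I_0,I_1\subset\operatorname{int}I$ onto $I$. For small $\delta$, both $t(I_0)$ and $t(I_1)$ contain $I_0\cup I_1$. By the usual covering argument [12], every binary sequence is then the itinerary of an orbit, and there are periodic orbits of every period. Any of these orbits can start from the optimal standard teacher: keep the law of $X$ and take the orbit's initial predictor to be the true $\eta$.

**What prevents the damage?** One-hot validation labels remove the feedback, because the student then equalizes $\phi_y(0,\theta')$ whatever the teacher's bias. There are also two safeguards that need no labeled validation set. Write $\operatorname{odds}(x)=x/(1-x)$.

**Proposition 7.** *Let the teacher be $p=p^\theta$.*

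*(i) Let $\ell$ be the 0-1 loss and $\kappa=\max_{y,j}e^{\theta_y-\theta_j}$. If $\hat h$ minimizes $L^{\text{rob-d}}$ over any family $\mathcal H$ of classifiers, then*
$$
\operatorname{odds}(L^{\rm rob}(\hat h))\le\kappa^2\inf_{h\in\mathcal H}\operatorname{odds}(L^{\rm rob}(h)).
$$

*(ii) If $D$ is regular, then $\eta$ is the only class-wise rescaling of $p$ whose marginals equal the priors $\pi_y$.*

Part (i) supports the trade-off objective of [4]. With weight $\alpha<1$ on the robust term, the optimal teacher has $e^{\theta_y}\propto((1-\alpha)/m+\alpha\lambda_y)/\pi_y$ for some $\lambda\in\Delta_m$ [4, Theorem 1 and its proof]. With uniform priors this gives $\kappa\le1+\alpha m/(1-\alpha)$, so the student's error does vanish with the optimal error. Part (ii) is the classical uniqueness of matrix scaling [10]. It says that rescaling the teacher to match known priors, before distilling, removes the bias exactly.

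Our results concern population optima at temperature one. They show that the objective alone can produce the kind of degradation reported in [4], but they do not measure its share in those finite-sample experiments. We also do not claim that 13 is the smallest number of classes for which Theorem 3 holds.

## A Proofs

### A.1 Proof of Lemma 1

Put $p=p^\theta$ and $u_y=e^{\theta'_y-\theta_y}$. The predictor $p^{\theta'}$ minimizes $\sum_yu_yp_y(x)\ell(y,\cdot)$ pointwise. It does so uniquely, up to the predicted label in the 0-1 case. Hence it uniquely minimizes the positively weighted sum $\sum_yu_y\mathbb E[p_y]\,\phi_y(p,\cdot)$. Its per-class losses are equal, so any other predictor has a larger maximum.

Now let $D$ be regular and $\ell$ the 0-1 loss. Minimize
$$
\Psi(\lambda)=\mathbb E\Big[\max_y\frac{\lambda_yp_y}{\mathbb E[p_y]}\Big]
$$
over $\lambda\in\Delta_m$. Ties have probability zero. So the partial derivative of $\Psi$ in $\lambda_y$, one-sided if $\lambda_y=0$, is the distilled accuracy $A_y$ of the classifier attaining the maximum. At a minimizer, $A_y\ge\Psi(\lambda)>0$ for all $y$, with equality when $\lambda_y>0$. Since $\lambda_y=0$ would force $A_y=0$, all $\lambda_y$ are positive and all $A_y$ are equal. This proves existence. Distinct biases give classifiers that differ on an open subset of the simplex, which proves uniqueness.

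For $m=2$, let $s=\ln(\eta_1/\eta_2)$, and put $\psi(s)=\mathbf 1(s<0)$ for the 0-1 loss. Then
$$
\phi_1=\frac{\mathbb E[\sigma(s+\theta)\psi(s+\theta')]}{\mathbb E[\sigma(s+\theta)]},\qquad
\phi_2=\frac{\mathbb E[\sigma(-s-\theta)\psi(-s-\theta')]}{\mathbb E[\sigma(-s-\theta)]}. \tag{2}
$$
For a proper loss, $\sigma(s)\psi(s)\le\psi(0)$, so the integrands are at most $e^{|\theta-\theta'|}\psi(0)$. Thus, for either kind of loss, $\phi_1-\phi_2$ is finite and jointly continuous. It is strictly decreasing in $\theta'$. It changes sign because $\phi_1\to0$ as $\theta'\to\infty$ and $\phi_2\to0$ as $\theta'\to-\infty$. Its zero $T(\theta)$ is therefore unique and continuous in $\theta$. ∎

### A.2 Proof of Theorem 2

For $a<b$, both
$$
\frac{\sigma(s+b)}{\sigma(s+a)}\quad\text{and}\quad\frac{\sigma(-s-b)}{\sigma(-s-a)}
$$
are strictly decreasing in $s$. So raising $\theta$ reweights each of the two probability measures in (2) by a strictly decreasing function of $s$.

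The function $\psi(s+\theta')$ is nonincreasing and nonconstant, while $\psi(-s-\theta')$ is nondecreasing and nonconstant. By Chebyshev's covariance inequality, $\phi_1$ strictly increases in $\theta$ and $\phi_2$ strictly decreases. Since $\phi_1-\phi_2$ strictly decreases in $\theta'$, the map $T$ is strictly increasing.

If $\theta^{(1)}>0=\theta^{(0)}$, induction gives $\theta^{(k+1)}>\theta^{(k)}$. The two true losses agree at $k=1$. After that, the loss of class 1 strictly decreases and that of class 2 strictly increases. The case $\theta^{(1)}<0$ is symmetric. ∎

### A.3 Proof of Theorem 3

For the converse, the student is a class-wise rescaling of the teacher. The class with the largest scaling factor keeps every point that the teacher assigns to it. That class alone contributes $(1-\varepsilon)/m$ to the accuracy.

For the construction, we first design a teacher whose student fails. We then show that this teacher is a limit of optimal robust teachers.

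**Step 1: a finitely supported teacher.** Let $n=m-4\ge9$, and fix a sufficiently small $\delta>0$ depending on $m$. For $\rho\in[0.68^{1/n},1]$ and $2\le j\le m-2$, put
$$
r=\rho\,\frac{1-\delta}{1+\delta},\qquad a_j=\frac{1+\delta}2\rho^{j-2},\qquad b_j=\frac{1-\delta}2\rho^{j-2},\qquad c_j=1-\rho^{j-2}.
$$
Choose $\rho$ so that
$$
1+b_2=r\sum_{i=1}^n(1-\rho^i). \tag{3}
$$
Such a $\rho$ exists by continuity. The left side lies in $(1,3/2)$, and the right side vanishes at $\rho=1$. At $\rho=0.68^{1/n}$, concavity in $i$ gives $1-\rho^i\ge0.32\,i/n$. The sum is then at least $1.6$, and $r>0.95$, so the right side exceeds $3/2$.

Next choose $a\in(1/2,1)$ so that
$$
\frac{2(1-a)}{1+ra}=r\,a_{m-2}. \tag{4}
$$
This is possible because the left side decreases from above $2/3$ to $0$, while the right side lies in $(0,1/2)$. Put $V=ra/(1+ra)<1/2$.

Let $\mathcal L$ be the following law for the teacher's output $p$. Masses are in units of $1/m$.

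| Atom $p$ | Mass | Teacher predicts | $h_u$ predicts |
|---|---|---|---|
| $e_1$ | $1$ | $1$ | $1$ |
| $a_je_j+b_je_{j-1}+c_je_1$, for $2\le j\le m-2$ | $1$ | $j$ | $j-1$ |
| $e_j$, for $j=m-1,m$ | $V$ | $j$ | $j$ |
| $ae_j+(1-a)e_{m-2}$, for $j=m-1,m$ | $1-V$ | $j$ | $m-2$ |

Here $h_u(p)=\arg\max_yu_yp_y$, where $u_j=e^{-3\delta j}$ for $j\le m-2$ and $u_{m-1}=u_m>0$ is sufficiently small. Both prediction columns hold without ties. For the second row, this follows from $e^{3\delta}b_j>a_j>b_j$ and $\rho^{j-2}/2\ge0.34>0.32\ge c_j$, with $\delta$ small.

Under the teacher's labels, $h_u$ has the following correct and incorrect masses.

| Class | Correct | Incorrect |
|---|---|---|
| $1$ | $1+b_2$ | $\sum_jc_j$ |
| $2\le j\le m-3$ | $b_{j+1}$ | $a_j$ |
| $m-2$ | $2(1-V)(1-a)$ | $a_{m-2}$ |
| $m-1,\ m$ | $V$ | $(1-V)a$ |

By (3), (4) and the definitions, the ratio is $r$ in every row. So $h_u$ has distilled accuracy $\bar v=r/(1+r)$ on every class.

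**Step 2: making the teacher optimal.** Take $\mathcal X=\Delta_m$ and $\eta(x)=x$, so that only the law of $X$ remains to be chosen. For small $\tau>0$, put $w_1=1$ and $w_y=\tau^{2y-3}$ for $y\ge2$. Let the teacher be $p_y(x)\propto w_yx_y$, with classifier $h_w$.

For each atom $p$ of $\mathcal L$, place mass $(1-\sqrt\tau)\mathcal L(p)$ at the point $x$ with $x_y\propto p_y/w_y$. An atom on which the teacher predicts $j$ is supported on $\{1,\dots,j\}$, so $x=e_j+O(\tau)$.

Let $M_y$ be the mass with true label $y$ that $h_w$ misclassifies. The ratio $w_j/w_i$ equals $\tau$ for $(i,j)=(1,2)$ and is at most $\tau^2$ for all other $i<j$. So far, therefore, $M_1=\Theta(\tau)$ and $M_y=O(\tau^2)$ for $y\ge2$. Each class has total mass $(1-\sqrt\tau)/m+O(\tau)$.

Now add unknown masses $\xi_y$ at $(e_1+e_y)/2$ for $y\ge2$, and $\zeta_y$ at $e_y$ for all $y$. Impose the $2m-1$ linear equations
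$$
M_y=M_1\quad(y\ge2),\qquad\qquad \pi_y=1/m\quad(y\in[m]). \tag{5}
$$
The mass $\xi_y$ adds $\xi_y/2$ to $M_y$ and changes no other $M_j$. The masses $\zeta_y$ change no $M_j$. The system is thus triangular and invertible. Its solution, $\xi_y=\Theta(\tau)$ and $\zeta_y=\sqrt\tau/m+O(\tau)$, is positive.

To obtain a regular distribution, replace every point mass by a weakly close measure with positive density on $\Delta_m$. No atom lies on a decision boundary of $h_w$, so the coefficients in (5) change arbitrarily little. The perturbed system still has a positive solution, arbitrarily close to the old one. Call the resulting distribution $D_\tau$.

The priors of $D_\tau$ are uniform, and $h_w$ has the same error $O(\tau)$ on every class. By Lemma 1, $p$ is exactly the robust teacher $p^{(1)}$. This gives (i). If the smoothing is fine enough, the law of $p(X)$ converges weakly to $\mathcal L$ as $\tau\to0$.

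**Step 3: the student.** Under $D_\tau$, every distilled accuracy of $h_u$ is $\bar v+o(1)$. The classifier $h$ of $p^{(2)}$ is optimal, so its distilled accuracies are all at least $\bar v-o(1)$. Multiplying by $u_y\mathbb E[p_y]$ and summing gives
$$
\mathbb E[u_hp_h]\ \ge\ \bar v\sum_yu_y\mathbb E[p_y]-o(1)\ =\ \mathbb E\big[\max_yu_yp_y\big]-o(1).
$$
On the support of $\mathcal L$, the largest $u_yp_y$ exceeds the second largest by a fixed positive amount. Hence $\mathbb P(h\ne h_u)\to0$.

Also $\mathbb P(Y\ne h_w)\to0$. By the first table, the student's true accuracy tends to $1$ on class 1, to $0$ on classes $2,\dots,m-2$, and to $V$ on the last two classes. Its overall accuracy tends to $(1+2V)/m<2/m$. Taking $\tau$ small proves (ii). ∎

### A.4 Proof of Theorem 4

By symmetry assume $\theta>0$. The teacher outputs $\sigma(W)$ for class 1, where $W=dX+\theta$. Put $r=d/2-\theta/d$ and $\alpha=r/d$. The teacher's worst-class error is $\Phi(-r)$. Below, $c>0$ denotes an absolute constant that may change between uses.

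**The sign of $T(\theta)-\theta$.** Define
$$
A=\mathbb E[\sigma(W);W<0],\qquad B=\mathbb E[\sigma(-W);W>0],\qquad \Pi=2\,\mathbb E[\sigma(W)]-1,\qquad R=\frac{A-B}{A+B}.
$$
Note that $\Pi$ is increasing in $\theta$ and vanishes at $\theta=0$. The sign of $T(\theta)-\theta$ is that of
$$
\phi_1(\theta,\theta)-\phi_2(\theta,\theta)=\frac{2A}{1+\Pi}-\frac{2B}{1-\Pi},
$$
which is the sign of $R-\Pi$.

The density of $W$ is proportional to $e^{-z^2/(2d^2)}\big(e^{-\alpha z}+e^{-\theta}e^{(1-\alpha)z}\big)$. Let $\nu(dz)=\sigma(-z)e^{-z^2/(2d^2)}dz$ on $(0,\infty)$, and put $S(\alpha)=\int\sinh(\alpha z)\,d\nu$ and $C(\alpha)=\int\cosh(\alpha z)\,d\nu$. Then
$$
R=\frac{S(\alpha)-e^{-\theta}S(1-\alpha)}{C(\alpha)+e^{-\theta}C(1-\alpha)}. \tag{6}
$$

*Case $\alpha\le0$.* Here $R<0<\Pi$.

*Case $1/4\le\alpha<1/2$.* Here $0<\theta\le d^2/4$. On $[1/4,3/4]$, the functions $S$, $S'$ and $C$ are bounded above and below by positive constants, uniformly in $d\ge1$. Since $1-2\alpha=2\theta/d^2$, we have $S(1-\alpha)\le e^{\theta/2}S(\alpha)$ for large $d$. Thus
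$$
R\ge c(1-e^{-\theta/2})\ge c\,\theta/d^2 .
$$
Throughout this range, both Gaussian components of $W$ have standard deviation $d$ and mean at least $d^2/4$ in absolute value. So $d\Pi/d\theta\le2\,\mathbb E[e^{-|W|}]\le e^{-cd^2}$, and $\Pi\le\theta e^{-cd^2}<R$.

*Case $0<\alpha<1/4$.* Here $\theta>d^2/4$. Since $\sigma(-z)\cosh z\le1$, we have $0\le S(1-\alpha)\le C(1-\alpha)\le2d$. Also $C(\alpha)\ge c$. So (6) gives
$$
R=Q(\alpha)+O(de^{-d^2/4}),\qquad Q=S/C.
$$
The function $Q$ is increasing, because $S'C-SC'=\iint z\cosh(\alpha(z-z'))\,d\nu(z)\,d\nu(z')>0$. As $\alpha\to0$ and $d\to\infty$, dominated convergence gives
$$
\frac{Q(\alpha)}{\alpha}\to c_\star:=\frac{\int_0^\infty z\,\sigma(-z)\,dz}{\int_0^\infty\sigma(-z)\,dz}=\frac{\pi^2}{12\ln2}.
$$

To estimate $\Pi$, write
$$
\Pi=\mathbb E[\sigma(W)\mid Y=2]-\mathbb E[\sigma(-W)\mid Y=1].
$$
The second term is at most $e^{-cd^2}$. Let $\varphi=\Phi'$. Given $Y=2$, the density of $W$ at $z$ is $\varphi(r+z/d)/d\le\varphi(r)e^{|z|/2}/d$. Since $|\sigma(z)-\mathbf 1(z>0)|\le e^{-|z|}$, we get
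$$
\Pi=\Phi(-r)+O\big(\varphi(r)/d+e^{-cd^2}\big).
$$

**Locating the limit.** Let $E_d=c_\star\sqrt{2\ln d}/d$ and fix $\epsilon\in(0,1)$. Define $r_\pm$ by $\Phi(-r_\pm)=(1\pm\epsilon)E_d$, and let $\theta_-<\theta_+$ be the corresponding biases. Then $r_\pm\sim\sqrt{2\ln d}$, and $\varphi(r_\pm)=O(r_\pm\Phi(-r_\pm))$ by the Mills ratio bound. Hence at $\theta_\pm$,
$$
Q=(1+o(1))E_d,\qquad \Pi=(1\pm\epsilon+o(1))E_d .
$$
As $\theta$ increases, $Q$ decreases and $\Pi$ increases. Combining the three cases, for large $d$ we have $T(\theta)>\theta$ on $(0,\theta_-]$ and $T(\theta)<\theta$ on $[\theta_+,\infty)$.

By Theorem 2, $T$ is continuous and increasing. So every positive orbit is monotone and converges to a fixed point in $(\theta_-,\theta_+)$. The limiting error lies between $(1-\epsilon)E_d$ and $(1+\epsilon)E_d$, and $\epsilon$ was arbitrary. ∎

### A.5 Proof of Theorem 5

By properness, $s'\mapsto\sigma(s)\psi(s')+\sigma(-s)\psi(-s')$ is stationary at $s'=s$. We may therefore define
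$$
g(s)=-\sigma(s)\psi'(s)=-\sigma(-s)\psi'(-s)>0. \tag{7}
$$
Also put
$$
H(s)=\psi(s)+\psi(-s),\qquad \Gamma(s)=\frac{\sigma(s)\sigma(-s)H(s)}{2g(s)}.
$$
The quantity $\Gamma(s)$ will turn out to be the two-class amplification factor.

**Lemma 8.** *Either $\Gamma(s)>1$ for some $s>0$, or $\psi(s)=\psi(0)e^{-s/2}$ and $\Gamma\equiv1$. In both cases, $\limsup_{s\to\infty}\Gamma(s)\ge1/2$.*

*Proof.* From (7),
$$
\frac{H'(s)}{H(s)}=\frac{\tanh(s/2)}{2\Gamma(s)},\qquad -\psi'(s)=\frac{\sigma(-s)H(s)}{2\Gamma(s)}. \tag{8}
$$
Suppose $\Gamma\le1$ on $(0,\infty)$. The first identity gives $H(s)\ge2\psi(0)\cosh(s/2)$ for $s>0$. The second then gives
$$
-\psi'(s)\ge\psi(0)\,\sigma(-s)\cosh(s/2)=\tfrac12\psi(0)e^{-s/2}.
$$
Both sides integrate over $(0,\infty)$ to $\psi(0)$, so equality holds throughout. Thus $\psi(s)=\psi(0)e^{-s/2}$ for $s\ge0$, and (7) extends this to $s<0$. Substitution gives $\Gamma\equiv1$.

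If $\limsup\Gamma<1/2$, then $H'/H\ge1$ for large $s$. So $H(s)\ge ce^s$ for some $c>0$. By (8), $-\psi'$ is then eventually bounded below by a positive constant, which contradicts $\psi\ge0$. ∎

**Parts (i) and (ii).** Index the classes modulo $m$, and fix $s>0$ and $\gamma\in(0,1)$. For each $y$, let $\eta(X)$ equal $e_y$ with probability $(1-\gamma)/m$, and equal $\sigma(s)e_y+\sigma(-s)e_{y+1}$ with probability $\gamma/m$. This distribution is cyclic, and its Bayes error is at most $\gamma$.

Put $x_y=s+\theta_y-\theta_{y+1}$ and $x'_y=s+\theta'_y-\theta'_{y+1}$. Then
$$
\phi_y(\theta,\theta')=\gamma\,\frac{\sigma(x_y)\psi(x'_y)+\sigma(-x_{y-1})\psi(-x'_{y-1})}{1-\gamma+\gamma\sigma(x_y)+\gamma\sigma(-x_{y-1})}.
$$
Let $K=\sigma(s)\psi(s)+\sigma(-s)\psi(-s)$. The linear part of $\phi_y/\gamma$ at $(0,0)$ is
$$
\sigma(s)\sigma(-s)\Big[(\psi(s)-\gamma K)(\theta_y-\theta_{y+1})+(\psi(-s)-\gamma K)(\theta_y-\theta_{y-1})\Big]-g(s)\big(2\theta'_y-\theta'_{y+1}-\theta'_{y-1}\big).
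$$
These expressions sum to zero over $y$, so they are equal exactly when they all vanish. The cycle Laplacian acting on $\theta'$ is invertible modulo constants. By the implicit function theorem and Lemma 1, $T$ is defined and $C^1$ near $0$.

Substituting the Fourier mode $\theta_y=e^{2\pi iy/m}$ shows that the Jacobian has the eigenvalue
$$
\Lambda=\frac{\sigma(s)\sigma(-s)}{2g(s)}\Big[H(s)-2\gamma K+i\big(\psi(-s)-\psi(s)\big)\cot\frac\pi m\Big].
$$
As $\gamma\to0$,
$$
|\Lambda|\to\Gamma(s)\sqrt{1+\Delta(s)^2\cot^2(\pi/m)},\qquad \Delta(s)=\frac{\psi(-s)-\psi(s)}{H(s)}>0. \tag{9}
$$

For $m=2$ this limit is $\Gamma(s)$, so Lemma 8 gives (ii).

For $m\ge3$ the square root exceeds one. Lemma 8 provides an $s>0$ with $\Gamma(s)\ge1$, and there the limit in (9) exceeds one. Moreover $\Delta(s)\to1$ as $s\to\infty$, so the supremum of (9) over $s$ is at least
$$
\frac1{2\sin(\pi/m)}>\frac m{2\pi}.
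$$
Choosing $s$ suitably and then taking $\gamma$ small gives (i).

**Part (iii).** Write $p=p_1^\theta$, $\bar p=\mathbb E[p]$ and $J=\psi(0)\,\mathbb E\sqrt{p(1-p)}>0$. For the exponential loss,
$$
\phi_1=e^{-(\theta'-\theta)/2}\frac J{\bar p},\qquad \phi_2=e^{(\theta'-\theta)/2}\frac J{1-\bar p}.
$$
Hence $T(\theta)=\theta+\ln((1-\bar p)/\bar p)$, which is the bias of the balanced student. Uniform priors give $T(0)=0$. By Jensen's inequality,
$$
T'(\theta)=1-\frac{\mathbb E[p(1-p)]}{\bar p(1-\bar p)}\in[0,1).
$$
Every orbit therefore moves monotonically toward the only fixed point, $0$. ∎

### A.6 Proof of Theorem 6

Assume $\delta\le1/40$. We use distributions that are symmetric under exchanging classes 1 and 2. Such a distribution is specified by the joint law of
$$
z=\frac{\eta_3}{\eta_1+\eta_2},\qquad \rho=\frac{\max(\eta_1,\eta_2)}{\eta_1+\eta_2}\in[1/2,1].
$$
By symmetry and Lemma 1, $T$ preserves the line $\mathbb Re_3$.

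The teacher with bias $\theta e_3$ has $p_3=k_\theta(z):=e^\theta z/(1+e^\theta z)$. The student with bias $\theta'e_3$ predicts class 3 exactly when $e^{\theta'}z>\rho$. Its distilled accuracies are
$$
A_3=\frac{\mathbb E[k_\theta\,\mathbf 1(e^{\theta'}z>\rho)]}{\mathbb E[k_\theta]},\qquad
A_1=A_2=\frac{\mathbb E[(1-k_\theta)\,\rho\,\mathbf 1(e^{\theta'}z<\rho)]}{\mathbb E[1-k_\theta]}.
$$
For regular $D$, the difference $A_3-A_1$ is jointly continuous and strictly increasing in $\theta'$. Its zero $t(\theta)$ is therefore continuous.

**Step 1: approximating $F$.** Let $J=[0.65,0.75]$. For $f\in C(J)$, put
$$
\bar f(\theta)=\frac{\int_Jf(z)k_\theta(z)\,dz}{\int_Jk_\theta(z)\,dz}.
$$
We claim that these functions are dense in $C(I)$. The denominator is positive and continuous, so it suffices to treat the numerators.

Suppose a finite signed measure $\mu$ on $I$ annihilates all the numerators. Then $\int k_\theta(z)\,d\mu(\theta)=0$ for $z\in J$. This function of $z$ is analytic on $|z|<e^{-1/10}$, a disc containing $J$, so it vanishes identically there. Its Taylor coefficients give $\int e^{j\theta}d\mu=0$ for all $j\ge1$. Hence $\mu=0$ by the Weierstrass theorem, and the claim follows from Hahn–Banach.

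Choose $f$ with $|\bar f-F|\le\delta/2$ on $I$. Then choose $\beta>0$ so small that
$$
a(z)=v-\beta/2-4\beta f(z)\in(0,1-\beta)\qquad\text{for all }z\in J.
$$

**Step 2: the distribution.** For small $\gamma>0$, mix three components.

1. With probability $1-\gamma-\gamma^2$, draw $z$ uniformly from $(0,\gamma^2)$. Independently, draw $\rho$ uniformly from a subinterval of $(1/2,1)$ centered at $v$.
2. With probability $\gamma$, draw $z$ uniformly from $J$, and then draw $\rho$ as follows:
   - with probability $\beta$, set $\rho=ze^U$ with $U$ uniform on $[-1/8,1/8]$;
   - with probability $a(z)$, draw $\rho$ uniformly from $[0.5,0.55]$;
   - otherwise, draw $\rho$ uniformly from $[0.9,1]$.
3. With probability $\gamma^2$, draw $\eta$ uniformly from $\Delta_3$.

The mixture is regular.

For $z\in J$ and $|\theta'|\le1/8$, we have $e^{\theta'}z\in(0.55,0.9)$. So within component 2, given $z$, the student predicts class 3 with probability
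$$
\beta(1/2+4\theta')+a(z)=v+4\beta(\theta'-f(z)).
$$
Component 2 contributes $\Theta(\gamma)$ to $\mathbb E[k_\theta]$, and the other components contribute $O(\gamma^2)$. Component 1 supplies all but $O(\gamma)$ of $\mathbb E[1-k_\theta]$, and the student never predicts class 3 there. Hence, uniformly over $\theta\in I$ and $|\theta'|\le1/8$,
$$
A_3=v+4\beta\big(\theta'-\bar f(\theta)\big)+O(\gamma),\qquad A_1=v+O(\gamma).
$$
For small $\gamma$, the difference $A_3-A_1$ is negative at $\theta'=F(\theta)-\delta$ and positive at $\theta'=F(\theta)+\delta$. Thus $|t-F|\le\delta$ on $I$. At $(\theta,\theta')=(0,t(0))$, the common accuracy is $v+O(\gamma)$, and by Lemma 1 this is the optimal worst-class accuracy. ∎

### A.7 Proof of Proposition 7

(i) By (1), each distilled class distribution is the true one reweighted by $1/Z_\theta$. The values of this weight differ by a factor of at most $\kappa$. So for every classifier and every class, the true and distilled odds of error are within a factor $\kappa$ of each other. For any $h\in\mathcal H$,
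$$
\operatorname{odds}(L^{\rm rob}(\hat h))\le\kappa\operatorname{odds}(L^{\text{rob-d}}(\hat h))\le\kappa\operatorname{odds}(L^{\text{rob-d}}(h))\le\kappa^2\operatorname{odds}(L^{\rm rob}(h)).
$$

(ii) The class-wise rescalings of $p$ are the predictors $p^\vartheta$ for $\vartheta\in\mathbb R^m$. For regular $D$, the function $\vartheta\mapsto\mathbb E[\ln Z_\vartheta]-\sum_y\pi_y\vartheta_y$ is strictly convex modulo constants. Its gradient has coordinates $\mathbb E[p_y^\vartheta]-\pi_y$. These all vanish at $\vartheta=0$, and hence at no other bias. ∎
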